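\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand\xx{\boldsymbol{x}}
\newcommand\ww{\boldsymbol{w}}
\newcommand\PP{\boldsymbol{P}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Rock-Paper-Scissors with Environmental Feedback\\ Can Cycle Exponentially Close to Extinction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai, Panageas, Ratcliff, Vazirani and Yunker couple $n$-species rock-paper-scissors to an environment that favors rare species, and prove that no species goes extinct. If the population and the environment start within a constant factor of uniform, their conserved quantity keeps every frequency above $e^{-O(n)}$. We show that this bound is tight up to the constant in the exponent. For every feedback strength $\mu>0$ and all sufficiently large $n$, we construct a periodic orbit through such a state on which one species falls to frequency $e^{-\Omega(n)}$. At another time the same species makes up a constant fraction of the whole population. All constants, including the initial factor, depend only on $\mu$. The period is $O(n^2)$, and we prove that no such collapse can take time $o(n^2)$. Without feedback, every frequency would stay $O(1/n)$ forever. So the feedback permits a loss of diversity that the static game forbids.
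\end{abstract}

\section{Introduction}

Non-transitive competition and negative frequency-dependent selection are two standard explanations of biological diversity. Building on the game-environment feedback of Weitz et al.\ \cite{weitz}, Mai et al.\ \cite{mai} combined them in one differential game. In their model $n$ species play generalized rock-paper-scissors (RPS), while a second replicator equation moves the payoffs in favor of the species that are currently rare. They found a conserved log-barrier function, deduced that interior orbits stay away from the boundary, and proved that almost every orbit is recurrent.

Skoulakis et al.\ \cite{skoulakis} later identified this model as a rescaled zero-sum polymatrix game. They extended the conservation law and the recurrence theorem to all such games with an interior equilibrium; see also \cite{boone,fiez}. In all these works, coexistence comes from one conserved relative entropy. As a quantitative guarantee this is weak. The barrier is a sum over all species, and conservation does not prevent a fixed fraction of its value from collecting in a single term. Even if all coordinates start at order $1/n$, the resulting lower bound on a frequency is only $e^{-O(n)}$.

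There are two reasons to hope for much more in the RPS model. First, the feedback is designed to help rare species. Second, the static game is the Volterra lattice, an integrable system whose further conserved quantities keep every frequency at $O(1/n)$.

We show that the exponential bound is nevertheless correct. Fix any feedback strength $\mu>0$. For all large $n$ there is a periodic orbit with the following properties, where all constants depend only on $\mu$ (Theorem~\ref{thm:main}).
\begin{enumerate}
\item At one time, every species and every environmental weight is within a constant factor of $1/n$.
\item At other times, a single species has frequency $\Omega(1)$ and frequency $e^{-\Omega(n)}$.
\item The period is $O(n^2)$.
\end{enumerate}
The depth and the duration of the collapse are both optimal up to constants (Theorem~\ref{thm:upper}). Along this orbit the effective number of species, $1/\sum_i x_i^2$, drops from order $n$ to order $1$. We know of no earlier result showing that the dependence on $n$ in the bound of \cite{mai} is necessary.

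\smallskip
\noindent
\textbf{Our techniques:} We divide time into rounds. In each round a small fraction of the species boom, converting the environmental weight they have accumulated into population. A large boom depletes that weight severely and is followed by a long absence. We first design a schedule of booms that is compatible with cyclic dominance (Lemma~\ref{lem:schedule}). Almost all species boom at bounded intervals, while $O(\log n)$ of them interpolate between bounded intervals and intervals of order $n$.

To realize the schedule, we reset each species artificially before each of its booms. Brouwer's theorem then gives parameters for which all the resets do nothing. Two observations make this work. A species can tune the size of its boom over a wide range by booming slightly before or after the others in its round (Lemma~\ref{lem:z}). In addition, the remaining collective equation obeys a maximum principle if the schedule uses a broad mixture of intervals (Lemma~\ref{lem:energy}). This keeps errors from accumulating over $\Theta(n)$ rounds.

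Realizing a prescribed itinerary by a topological argument is a familiar method, as in covering relations \cite{zg}. Gaining energy by timing one's interaction with an oscillating field is the idea behind Fermi acceleration; see \cite{gt}. The closest results in spirit are constructions of Arnold diffusion that move energy along lattices of weakly coupled pendula \cite{kls,gg}. Our coupling is given and is not small, and the energy that gathers at one site is proportional to the size of the lattice.

\subsection{Model}
\subsubsection{Classic RPS}
Species are indexed by $\ZZ/n\ZZ$, with $n\ge3$. The payoff matrix $\PP$ has $P_{i,i-1}=1$, $P_{i,i+1}=-1$ and no other nonzero entries. Its replicator dynamics is $x_i'=x_i(x_{i-1}-x_{i+1})$.

\subsubsection{Dynamic payoff matrix}
In \cite{mai} the environment is a probability vector $\ww$, and the payoffs are $P_{ij}+\mu(w_i-w_j)$. The population $\xx$ and the environment evolve by
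\begin{equation}\label{eq:dyn}
x_i'=x_i\big(x_{i-1}-x_{i+1}+\mu(w_i-\xx^\top\ww)\big),\qquad w_i'=w_i(\xx^\top\ww-x_i).
\end{equation}
We call a state \emph{$C$-balanced} if all $x_i$ and $w_i$ lie in $[1/(Cn),\,C/n]$.

\smallskip
\noindent
\textbf{Notation:} We write $\av{a}=\frac1n\sum_i a_i$, $\av{ab}=\frac1n\sum_i a_ib_i$ and $s_+=\max(s,0)$.

\section{Preliminaries}
\subsection{Dynamical Systems}
Put $u_i=nx_i=e^{y_i}$ and $v_i=nw_i=e^{z_i}$, and measure time in units of $n$. Then (\ref{eq:dyn}) becomes
\begin{equation}\label{eq:log}
y_i'=u_{i-1}-u_{i+1}+\mu(v_i-m),\qquad z_i'=m-u_i,\qquad m=\av{uv},
\end{equation}
on the set $\av u=\av v=1$. In these variables the results of Mai et al.\ read as follows.

\begin{theorem}[\textbf{Conservation and recurrence} \cite{mai}]\label{thm:mai}
Let $\mu>0$. The function $H=-\av{y+\mu z}$ is constant along interior orbits of (\ref{eq:dyn}). Almost every interior orbit returns to each neighborhood of its initial point at arbitrarily large times.
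\end{theorem}

We also use Brouwer's theorem: a continuous map from a product of finitely many compact intervals to itself has a fixed point.

\subsection{Replicator Dynamics without Feedback}
The next bound is a direct consequence of the classical Lax pair of the Volterra lattice \cite{kvm,moser}.

\begin{lemma}\label{lem:static}
If $\mu=0$, then $\max_i x_i(t)\le4\max_i x_i(0)$ for all $t$.
\end{lemma}
\begin{proof}
Let $N$ be the matrix with $N_{i,i+1}=\sqrt{x_i}$ and zeros elsewhere. The dynamics says that $N'=\frac12[N^\top,N^2]$. Hence $L=N+N^\top$ satisfies $L'=\frac12[L,N^2-(N^\top)^2]$, and its spectrum is constant. Finally, $\max_i\sqrt{x_i}\le\|L\|\le2\max_i\sqrt{x_i}$.
\end{proof}

\section{Our results}

\begin{theorem}\label{thm:main}
For every $\mu>0$ there are $c,C,n_0>0$ with the following property. For every $n\ge n_0$, the dynamics (\ref{eq:dyn}) has an interior periodic orbit of period at most $Cn^2$ that contains a $C$-balanced state and on which some species $i$ satisfies
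\[
\max_t x_i(t)\ge c\qquad\text{and}\qquad \min_t x_i(t)\le e^{-cn}.
\]
\end{theorem}

By continuity, there is a nonempty open set of $2C$-balanced states whose orbits visit both $\{x_i>c/2\}$ and $\{x_i<2e^{-cn}\}$. By Theorem~\ref{thm:mai}, almost all of these orbits do so at arbitrarily large times. The next theorem gives the matching bounds.

\begin{theorem}\label{thm:upper}
For every $\mu>0$ and $C\ge1$ there is $C'$ such that, for all $n\ge3$, every orbit of (\ref{eq:dyn}) that is $C$-balanced at time $0$ satisfies
\[
\exp\Big(-C'\min\big\{n,\sqrt{t+n\log n}\big\}\Big)\le x_i(t)\le1-\frac1{C'}\qquad\text{for all $i$ and all $t\ge0$}.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}, after the construction.

\subsection{The schedule}
This subsection is purely combinatorial. Let $k\le R$ be large integers. All subsets of $\ZZ$ below are nonempty and $R$-periodic. A \emph{gap} of $X$ is an interval $[a,b)$ between consecutive points of $X$. Put $A_X(t)=\min\{x\in X:x>t\}$. At each point of $X$, this function jumps by the length of the following gap.

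\begin{definition}[\textbf{Admissible triple}]
A triple $(X,Y,Z)$ is \emph{admissible} if one of $X,Z$ contains the other and $D=A_Z-A_X$ satisfies
\[
D(t)-D(b)\ge-\tfrac\mu2(t-b)\qquad\text{for all $b\in Y$ and all integers $t\ge b$}.
\]
A \emph{chain} is a sequence of sets in which every three consecutive terms form an admissible triple.
\end{definition}

The sets will be the boom times of species $i-1$, $i$ and $i+1$. Admissibility will ensure that species $i$ does not recover ahead of schedule by feeding on species $i-1$. Every triple $(X,Y,X)$ is admissible.

\begin{definition}[\textbf{Regular pair}]
A \emph{scale} is an $R$-periodic, $\frac1{10}$-Lipschitz function $\sigma:\ZZ\to[k,R]$. At scale $\sigma$, a set is \emph{dense} if it meets every interval $(t,t+\sigma(t)]$. It is \emph{$a$-separated} if $|s-t|\ge a\sigma(t)$ for all distinct $s,t$ in it. A pair of disjoint dense sets is \emph{$a$-regular} if its union is $a$-separated.
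\end{definition}

Across a gap of a dense set, $\sigma$ changes by at most ten percent.

\begin{lemma}\label{lem:connect}
For every $a>0$ there are $a',N_0,k_0>0$, depending only on $a$ and $\mu$, such that the following holds at every scale when $k\ge k_0$. A $\frac1{200}$-regular pair exists. For any $a$-regular pairs $(X,Y)$ and $(X',Y')$ and any $N\ge N_0$, there is a chain $X,Y,\dots,X',Y'$ with $N$ terms whose consecutive pairs are $a'$-regular.
\end{lemma}
\begin{proof}
Take a maximal periodic $\frac1{10}$-separated set. Every $t$ is within $\sigma(t)/9$ of it. For each of its points $s$ choose, periodically, a point of $X''$ in $s+[0,0.01\sigma(s)]$ and a point of $Y''$ in $s+[0.02\sigma(s),0.03\sigma(s)]$. Any such pair $(X'',Y'')$ is $\frac1{200}$-regular.

Each of these intervals contains boundedly many points of $X,Y,X',Y'$, so we can choose the new points well away from all four sets. Then, for some $a_1=a_1(a)>0$, each of the moves
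\[
(X,Y)\to(X'',Y)\to(X'',Y'')\to(X',Y'')\to(X',Y')
\]
involves three disjoint dense sets whose union is $a_1$-separated. We carry out the first move. The others are done in the same way.

Let $\epsilon$ be small in terms of $a_1$ and $\mu$. Add to $X\cup X''$ the points $b\pm\lceil\epsilon\sigma(b)\rceil$ for $b\in Y$. Subdivide every resulting gap that contains no point of $Y$ into pieces of length between $\epsilon^2\sigma/10$ and $\epsilon^2\sigma$, with $\sigma$ evaluated at the left end of the gap. Call the resulting set $F$. For $f\in F$, let $f^+$ be its successor in $F$, and let $\ell(f)$ be the distance from $f$ back to the preceding point of $Y$. Then
\begin{equation}\label{eq:fine}
f^+-f\le\tfrac\mu2\min\{\ell(x),\ell(f)\},\qquad\text{where $x$ is the last point of $X$ with $x\le f$}.
\end{equation}
Indeed, $f^+-f\le3\epsilon\sigma(f)$ and $\ell(x)\ge a_1\sigma(f)/2$. If $[f,f^+)$ meets $Y$, then $\ell(f)\ge a_1\sigma(f)/2$ as well. Otherwise $f^+-f\le2\epsilon^2\sigma(f)$ and $\ell(f)\ge\epsilon\sigma(f)/2$.

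Pass from $X$ to $F$ in steps. In each step, and in every gap of $X$, insert the rightmost missing point $f$ of $F$, if there is one. The function $D$ of this step equals $-(f^+-f)$ on $[x,f)$, where $x$ is the left end of the gap, and is zero outside these intervals. So for $b\in Y$ and $t\ge b$, we can have $D(t)<D(b)$ only if $b<x\le t<f$ for one such interval. In that case the drop is at most $f^+-f\le\frac\mu2\ell(x)\le\frac\mu2(t-b)$.

Next pass from $F$ to $X''$. In each step, and in every gap of $X''$, delete the leftmost remaining interior point $f$, if there is one. Now $D$ equals $f^+-f$ on $[x'',f)$, where $x''$ is the left end of the gap, and is zero outside these intervals. We can have $D(t)<D(b)$ only if $x''\le b<f\le t$. The drop is then at most $f^+-f\le\frac\mu2\ell(f)\le\frac\mu2(t-b)$.

This gives $O(\epsilon^{-2})$ sets $X=X_0,X_1,\dots,X''$ such that $X_0,Y,X_1,Y,\dots,X'',Y$ is a chain. Each $X_j$ lies in $F$ and contains $X$ or $X''$, so all consecutive pairs are $\epsilon^2/20$-regular.

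Concatenating the four moves gives a chain of bounded length. Repeating a pair adds two terms. To obtain the other parity, join $(X,Y)$ to $(Y',X')$ and append $Y'$.
\end{proof}

From now on $k$ is a multiple of $20$, and $\sum_g$ runs over the integers $k/20\le g\le k$. Given sets $X_i$, let $g_i(r)$ be the length of the gap of $X_i$ that contains $r$.

\begin{lemma}\label{lem:schedule}
There is $B=B(\mu)$ such that, for all large $k$ and all $n\ge n_0(k)$, there are $R\le n$ and $R$-periodic sets $X_i$, $i\in\ZZ/n\ZZ$, with the following properties.
\begin{enumerate}
\item[(S1)] Every triple $(X_{i-1},X_i,X_{i+1})$ is admissible.
\item[(S2)] We have $k/B\le g_i(r)\le Bg_j(r')$ whenever $j\in\{i-1,i,i+1\}$ and $|r-r'|\le1$. Each $r\in X_i$ is at distance at least $g_i(r)/B$ from $X_{i-1}\cup X_{i+1}$.
\item[(S3)] We have $g_i(0)\le Bk$ for all $i$, and $g_i(r)\ge n/(Bk)$ for some $i$ and $r$.
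\item[(S4)] Some species are designated \emph{ordinary}. For these, $X_{i-1}=X_{i+1}$, and $X_i$ is a residue class modulo some $g\in[k/20,k]$. Every such residue class is used by the same number $\beta n$ of ordinary species. For every $r$, the sum of $g_i(r)$ over all other species is at most $Bn/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\nu$ with $n/(2k)<2^\nu k\le n/k$, and a multiple $R$ of $k!$ in $[20n/k,21n/k]$. For $0\le j\le\nu$, let $\Pi_j$ be a $\frac1{200}$-regular pair at the scale
\[
\sigma_j(t)=\min\{2^jk,\ k+\operatorname{dist}(t,R\ZZ)/10\}.
\]
Since $\sigma_j\le\sigma_{j+1}\le2\sigma_j$, this pair is also $\frac1{400}$-regular at scale $\sigma_{j+1}$.

For each $g\in[k/20,k]$ and each $s$ modulo $g$, form a block by repeating the pair $(s+g\ZZ,\ s+\lfloor g/2\rfloor+g\ZZ)$ a common number of times. These pairs are $\frac1{400}$-regular at scale $\sigma_0\equiv k$. The terms of the blocks are the ordinary species.

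Place the blocks around a circle, followed by $\Pi_0,\Pi_1,\dots,\Pi_\nu,\dots,\Pi_1,\Pi_0$. Between consecutive items insert a chain of $N_0$ terms from Lemma~\ref{lem:connect}, at the larger of the two scales. Make the blocks as long as possible without exceeding $n$ terms in total. Absorb the remaining $O(k^2)$ terms by lengthening one chain at scale $\sigma_0$.

Property (S1) holds by construction. Each adjacent pair is $a'$-regular at some scale $\sigma_j$, so its two gap lengths at $r$ are within constant factors of $\sigma_j(r)$. This gives (S2). It also gives (S3), because $\sigma_j(0)=k$ and $\sigma_\nu(R/2)=2^\nu k$. The sum in (S4) is $O(k^3+\sum_j2^jk)=O(n/k)$.
\end{proof}

Fix such a schedule. Let $S_r=\{i:r\in X_i\}$ and $D_i=A_{X_{i+1}}-A_{X_{i-1}}$. For $r\in X_i$ with predecessor $r^-$, define
\[
d_i(r)=r-r^-+\big(D_i(r)-D_i(r^-)\big)/\mu .
\]
This measures how much help species $i$ needs from the environment in order to recover by round $r$. By (S1) and (S2), after enlarging $B$ we have $1/B\le d_i(r)/g_i(r)\le B$. For ordinary species $d_i(r)=g_i(r)$. By (S2) and (S4), as $k\to\infty$,
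\begin{equation}\label{eq:count}
\beta\sum_g g=1-o(1),\qquad \frac1n\sum_{i\in S_r}d_i(r)=1+o(1),\qquad \frac{|S_r|}n=O(1/k).
\end{equation}

\subsection{A controlled system}
\noindent\textbf{Constants:} We first choose $\tau\ge10^4$, depending only on $\mu$, so large that $e^{-\mu(\tau-1)}\le\frac12$, that (\ref{eq:LG}) below holds, and that
\begin{equation}\label{eq:G}
\bar G:=\frac{e^{\mu\tau}-1}{\mu(1-e^{-\tau})}\qquad\text{satisfies}\qquad 2B\le\bar G\le\frac{e^{(1+\mu)\tau}}{2B}.
\end{equation}
Constants in $O,\Omega,\Theta$ depend only on $\mu,B,\tau$. We then choose $\delta>0$ small, then $k$ large, and finally any $n\ge n_0(k)$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $k\to\infty$ with $\delta$ fixed, uniformly in everything else. In particular it can be absorbed into $O(\delta^2)$.

\smallskip
\noindent\textbf{Rounds and resets:} The controlled system has the following parameters, all $R$-periodic in $r$, where $i\in S_r$:
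\[
\lambda_r\in[\tau-2\delta,\tau+2\delta],\quad s_r\in[-1,1],\quad T_{i,r}\in[\delta^2,3\delta^2],\quad \xi_{i,r}\in[1-\sqrt\delta,1+\sqrt\delta].
\]
Round $r$ is the time interval $[t_{r-1},t_r)$, of length $\lambda_r$. At its start we reset each $i\in S_r$ to
\[
z_i=\log q_{i,r},\qquad y_i=-\mu q_{i,r}T_{i,r},
\]
where
\[
q_{i,r}=(1-e^{-\tau-\delta s_r})\frac{\xi_{i,r}d_i(r)}{\bar\xi_r},\qquad \bar\xi_r=\frac1n\sum_{i\in S_r}\xi_{i,r}d_i(r).
\]
Note that $\bar\xi_r=1+O(\sqrt\delta)$ and $q_{i,r}=\Theta(g_i(r))$. Let $J^y_{i,r}$ and $J^z_{i,r}$ be the jumps, new value minus old, caused by this reset. Values at time $t_r$ always mean values at the end of round $r$, before the next resets.

\smallskip
\noindent\textbf{Caps:} In a gap $[r,r+g)$ of $X_i$, species $i$ is \emph{active} in round $r$, \emph{fading} in the next $\lceil\sqrt g\rceil$ rounds, and \emph{waiting} in the remaining rounds. Put
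\[
\hat u_i=\begin{cases}\min(u_i,g^{-9})&\text{if $i$ is waiting},\\ \min(u_i,g^2)&\text{otherwise},\end{cases}
\qquad
\hat v_i=\begin{cases}\min(v_i,g^{-9})&\text{if $i$ is fading},\\ \min(v_i,g^2)&\text{otherwise}.\end{cases}
\]
Between resets the state $(y,z)\in\mathbb R^{2n}$ follows the bounded Lipschitz vector field
\begin{equation}\label{eq:ctrl}
y_i'=\hat u_{i-1}-\hat u_{i+1}+\mu(\hat v_i-m),\qquad z_i'=m-\hat u_i,\qquad m=\av{\hat u\hat v}.
\end{equation}
We do not impose $\av u=\av v=1$. By (S2), both neighbors of $i$ are waiting while $i$ is active or fading, and also during the last $\lceil\sqrt g\rceil$ rounds of the gap. At all these times
\begin{equation}\label{eq:quiet}
\hat u_{i\pm1}=O(g^{-9}).
\end{equation}

Let $\theta$ be an antiderivative of $m$, and put $\theta_r=\theta(t_r)$ and $\tau_r=\theta_r-\theta_{r-1}$. During round $r$ write $\vartheta=\theta-\theta_{r-1}$, and define the \emph{clock} $\chi(t)=\int_{t_{r-1}}^te^{\vartheta}$. Let $\vartheta_r^*$ be the value of $\vartheta$ when $\chi=2\delta^2$. Finally, put
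\[
h_r=-\av{y+\mu z}(t_r),\qquad h=\frac1n\sum_{i\text{ ordinary}}\big(\mu\tau g_i-(1+\mu)\log g_i\big),
\]
where $g_i$ is the common length of the gaps of $X_i$.

\smallskip
\noindent\textbf{The fixed point:} Given the parameters and a state at time $t_0$, run rounds $1,\dots,R$. Replace the initial state by the final state. Update the parameters by
\begin{equation}\label{eq:update}
\begin{aligned}
T_{i,r}&\leftarrow T_{i,r}-J^z_{i,\,r+g_i(r)}, &\qquad \lambda_r&\leftarrow\lambda_r+\tau/2-\vartheta^*_r,\\
\xi_{i,r}&\leftarrow\frac{\xi_{i,r}}{\bar\xi_r}+\frac{J^y_{i,r}}{\mu\tau d_i(r)}, & s_r&\leftarrow s_r+h-h_r,
\end{aligned}
\end{equation}
reading round indices modulo $R$ and projecting each new value onto its interval. This map is continuous. Every coordinate is reset at least once and the vector field is bounded, so the final state lies in a box that does not depend on the input. Brouwer's theorem therefore gives a fixed point.

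From now on we study the periodic controlled trajectory of this fixed point. We will show that it has no jumps and never exceeds a cap.

\subsection{One round}
In round $r$, define the \emph{boom} of $i\in S_r$ to be the time interval of length $k^{-1/2}$ that begins when $\chi=T_{i,r}$. Put
\[
p_{i,r}=u_i(t_r),\qquad G_{i,r}=\frac{p_{i,r}e^{\mu\tau_r}}{\mu q_{i,r}},\qquad U=\frac1n\sum_{i\in S_r}u_i,\qquad V=\frac1n\sum_{i\in S_r}v_i .
\]
We drop the index $r$ when it is fixed, and write $g=g_i(r)$.

\begin{lemma}\label{lem:round}
The following hold in round $r$, for every $i\in S_r$.
\begin{enumerate}
\item[(a)] Throughout the round, $u_i+\mu v_i=\Theta(g)$. Before the boom, $u_i\le2$ and $v_i=(1-o(1))q_ie^\vartheta$. After it, $v_i=o(1)$ and $u_i=(1+o(1))\mu q_iG_ie^{-\mu\vartheta}$. Also $p_i=\Theta(g)$ and $z_i(t_r)\le-\Omega(g)$.
\item[(b)] If $\vartheta$ runs from $\vartheta_0$ to $\vartheta_1$ during the boom, then $e^{(1+\mu)\vartheta_0}-o(1)\le G_i\le e^{(1+\mu)\vartheta_1}+o(1)$.
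\item[(c)] We have $U=1-e^{-\mu\vartheta}+o(1)$ and $V=1-e^{\vartheta-\tau-\delta s_r}+o(1)$. After the first $4\delta^2$ units of time, $\vartheta=\tau+\delta s_r+o(1)$. In particular $\tau_r=\tau+\delta s_r+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work up to the first time at which an active species reaches a cap. Every inactive species has $\hat u_j\hat v_j\le g_j(r)^{-7}$, so $m=\frac1n\sum_{S_r}u_iv_i+o(1)$. Hence $V'=m(V-1)+o(1)$, and
\[
(1-V)e^{-\vartheta}=e^{-\tau-\delta s_r}+o(1).
\]
Since $V\ge0$, this gives $0\le\vartheta\le\tau+1$. By (\ref{eq:quiet}), the function $M=u_i+\mu v_i$ satisfies $M'=\mu m(v_i-u_i)+O(g^{-9})u_i$. Therefore
\begin{equation}\label{eq:M}
-\mu m-o(1)\le(\log M)'\le m+o(1).
\end{equation}
So $M=\Theta(g)$, and no cap is reached during the round. Next, $U'=\mu m(1-U)+o(1)$ and initially $U=o(1)$. This proves the formulas for $U$ and $V$.

Let the boom begin at time $t^*$. We have $v_i\le q_ie^\vartheta$, so $u_i\le2e^{-\mu q_i(T_i-\chi)}$. Since $\chi'\ge1$, the integral of $u_i$ up to $t^*$ is at most $2/(\mu q_i)$. Thus $v_i\ge(q_i-2/\mu)e^\vartheta$ until $t^*$, and so $y_i(t^*)\ge-O(1)$. Now
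\[
(y_i-z_i)'=M-(1+\mu)m+o(1),
\]
so $v_i(t)\le O(g^2)e^{-\Omega(g)(t-t^*)}$ for $t\ge t^*$. After the boom this is $o(1)$, because $gk^{-1/2}\ge\sqrt{g/B}$. From then on $(y_i+\mu\vartheta)'=o(1)$. This proves (a).

At the start of the boom $M=(1+o(1))\mu q_ie^{\vartheta_0}$, and at its end $M=(1+o(1))\mu q_iG_ie^{-\mu\vartheta_1}$. Integrating (\ref{eq:M}) gives (b). All booms are over within time $3\delta^2+k^{-1/2}\le4\delta^2$. After that $V=o(1)$, which gives the rest of (c).
\end{proof}

We record some consequences. Define
\[
\Lambda_r=\sum_{j\ge r}\lambda_je^{-\mu(\theta_j-\theta_r)},\qquad \Gamma_r=\sum_{j<r}\lambda_je^{\theta_j-\theta_{r-1}}.
\]
By (c), $\theta$ is nearly a staircase, and
\begin{equation}\label{eq:stair}
\int_{t_{r-1}}^\infty e^{-\mu(\theta-\theta_r)}=\Lambda_r+O(\delta^2),\qquad \int_{-\infty}^{t_{r-1}}e^{\theta-\theta_{r-1}}=\Gamma_r+O(\delta^2).
\end{equation}
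If $\tau$ is large in terms of $\mu$, then
\begin{equation}\label{eq:LG}
|(1-e^{-\mu\tau_r})\Lambda_r-\lambda_r|\le\delta/2,\qquad |(1-e^{-\tau})\Gamma_r-\lambda_{r-1}|\le\delta/2.
\end{equation}
To see this, regard both differences as functions of the variables $\lambda_j,\tau_j\in[\tau-1,\tau+1]$. They vanish when all variables equal $\tau$. The sums of the absolute values of their partial derivatives tend to $0$ as $\tau\to\infty$. The actual values of the variables are within $2\delta$ of $\tau$.

While $i$ is fading, $(y_i+\mu\theta)'=O(g^{-9})$. So from the end of its boom to the end of its fading rounds,
\begin{equation}\label{eq:fade}
\hat u_i=u_i=(1+o(1))\,p_{i,r}e^{-\mu(\theta-\theta_r)}.
\end{equation}
It follows that, for every time $t$ in rounds $r,\dots,r+g-1$,
\begin{equation}\label{eq:deliver}
\int_{t_{r-1}}^t\hat u_i=p_{i,r}\int_{t_{r-1}}^te^{-\mu(\theta-\theta_r)}+O(\delta^2g).
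\end{equation}
Here the first $4\delta^2$ units of time contribute $O(\delta^2g)$ to each side, and the waiting rounds contribute $o(1)$.

Finally, at all times
\begin{equation}\label{eq:umass}
\av{\hat u}=1+o(1).
\end{equation}
Indeed, in round $r$ the waiting species contribute $o(1)$ and the active ones contribute $1-e^{-\mu\vartheta}+o(1)$. The fading species that were last active in round $j$ contribute at most $(1+o(1))(e^{\mu\theta_j}-e^{\mu\theta_{j-1}})e^{-\mu\theta}$, with equality if $0<r-j\le\sqrt{k/B}$. These terms sum to $e^{-\mu\vartheta}+o(1)$.

\subsection{Removing the controls}
\begin{lemma}\label{lem:z}
All jumps $J^z_{i,r}$ are zero.
\end{lemma}
\begin{proof}
Fix $r$. For $i\in S_r$ let $\zeta_i=J^z_{i,r+g}$ be the jump at its next reset. Consecutive values of $q_i$ have bounded ratio, so (\ref{eq:stair}) and (\ref{eq:deliver}) give
\begin{equation}\label{eq:zeta}
\zeta_i=p_i\Lambda_r-(\theta_{r+g-1}-\theta_{r-1})+O(\delta^2g).
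\end{equation}
Substituting $p_i=\mu q_iG_ie^{-\mu\tau_r}$ and using (\ref{eq:LG}), we get
\begin{equation}\label{eq:zeta1}
\frac{\zeta_i}{\tau g}=\frac{G_i}{\bar G}\cdot\frac{d_i(r)}g-1+O(\sqrt\delta).
\end{equation}
Summing (\ref{eq:zeta}) instead, and using (S4), we get
\begin{equation}\label{eq:zeta2}
\frac1n\sum_{i\in S_r}\zeta_i=(1-e^{-\mu\tau_r})\Lambda_r-\alpha_r+O(\delta^2),\qquad \alpha_r:=\beta\sum_g(\theta_{r+g-1}-\theta_{r-1}).
\end{equation}
We have $|\alpha_r-\tau|\le\delta+o(1)$. By (\ref{eq:LG}), the sum of the $\zeta_i$ is therefore positive if $\lambda_r=\tau+2\delta$ and negative if $\lambda_r=\tau-2\delta$. The update rule for $T_i$ gives
\begin{equation}\label{eq:Tsign}
\zeta_i>0\ \Longrightarrow\ T_i=\delta^2,\qquad \zeta_i<0\ \Longrightarrow\ T_i=3\delta^2.
\end{equation}

Give species $i\in S_r$ the weight $q_i/n$. The total weight is at most $1$, and each boom occupies a clock interval of length $O(k^{-1/2})$. By averaging, there are times $t^-$ and $t^+$, with $\chi(t^-)\in[1.4\delta^2,1.6\delta^2]$ and $\chi(t^+)\in[2.4\delta^2,2.6\delta^2]$, at which the booms in progress have total weight $o(1)$.

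At either time, let $E\subseteq S_r$ be the set of species whose booms are over. Comparing parts (a) and (c) of Lemma~\ref{lem:round} gives
\[
\frac1n\sum_{i\in E}q_i=1-e^{-\vartheta}+o(1),\qquad \frac\mu n\sum_{i\in E}q_iG_i=e^{\mu\vartheta}-1+o(1).
\]
Each $i\in E$ has $T_i<3\delta^2$, and hence $\zeta_i\ge0$. If $i$ is ordinary, (\ref{eq:zeta1}) then gives $G_i\ge\bar G-O(\sqrt\delta)$. The other species have total weight $o(1)$. Consequently
\[
e^{\mu\vartheta}-1-\mu\bar G(1-e^{-\vartheta})\ge-O(\sqrt\delta).
\]
The left side is strictly convex in $\vartheta$ and vanishes at $0$ and at $\tau$. So at each of the times $t^\pm$, either $\vartheta\le O(\sqrt\delta)$ or $\vartheta\ge\tau-O(\sqrt\delta)$.

Suppose that $\vartheta_r^*\le\tau/2$. Then $\vartheta(t^-)=O(\sqrt\delta)$. A species with $T_i=\delta^2$ finishes its boom before $t^-$, so $G_i\le1+O(\sqrt\delta)$ by Lemma~\ref{lem:round}(b). By (\ref{eq:G}) and (\ref{eq:zeta1}), it has $\zeta_i<0$. In view of (\ref{eq:Tsign}), all $\zeta_i\le0$. Hence $\lambda_r<\tau+2\delta$, and the update rule for $\lambda_r$ forces $\vartheta^*_r\ge\tau/2$.

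Suppose that $\vartheta_r^*\ge\tau/2$. Then $\vartheta(t^+)\ge\tau-O(\sqrt\delta)$. A species with $T_i=3\delta^2$ starts its boom after $t^+$, so $G_i\ge e^{(1+\mu)\tau}-O(\sqrt\delta)$ and $\zeta_i>0$. In view of (\ref{eq:Tsign}), all $\zeta_i\ge0$. Hence $\lambda_r>\tau-2\delta$, which forces $\vartheta_r^*\le\tau/2$.

Each supposition implies the other, so both hold. Thus all $\zeta_i=0$.
\end{proof}

We can now integrate $z_i$ backward from its next reset. In the waiting rounds of a gap $[r,r+g)$ this gives
\begin{equation}\label{eq:wait}
v_i=(1+o(1))\,q_{i,r+g}\,e^{\theta-\theta_{r+g-1}}.
\end{equation}
In the fading rounds, $z_i\le-\Omega(g)+O(\sqrt g)$. So $\hat v=v$ at all times. It follows that $\av v'=m(\av v-1)$, and by periodicity
\begin{equation}\label{eq:vmass}
\av v\equiv1 .
\end{equation}

\begin{lemma}\label{lem:y}
Let $[r,r+g)$ be a gap of $X_i$, and let $t$ lie in round $j$, where $r<j<r+g$. Then $\int_{t_r}^t\hat u_{i\pm1}=O(g)$ and
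\begin{equation}\label{eq:I}
I(t):=\int_{t_r}^t(\hat u_{i-1}-\hat u_{i+1})\le\tfrac23\mu\tau(j-r).
\end{equation}
Moreover, with $\kappa_r=\bar\xi_r-1$, every reset satisfies
\begin{equation}\label{eq:Jy}
J^y_{i,r}=\mu\tau\kappa_r\,\xi_{i,r}d_i(r)/\bar\xi_r .
\end{equation}
\end{lemma}
\begin{proof}
Consider a gap $[a,a+g')$ of a neighbor. By (\ref{eq:deliver}), (\ref{eq:zeta}) and Lemma~\ref{lem:z}, the integral of that neighbor's $\hat u$ from the start of this gap to a time $t$ in it is
\[
\phi_a(t)\,\tau g'+O(\delta g'),\qquad\text{where}\quad \phi_a(t)=\frac{\int_{t_{a-1}}^te^{-\mu\theta}}{\int_{t_{a-1}}^\infty e^{-\mu\theta}}\in[0,1].
\]
The fraction $\phi_a$ does not depend on the species. By (S2), only $O(1)$ such gaps meet $[r,r+g)$, and each has $g'=\Theta(g)$. This gives the bound $O(g)$.

If $X_{i-1}\cup X_{i+1}$ has no point in $(r,j]$, both neighbors have been waiting since round $r$, and $I(t)=o(1)$. Otherwise let $a$ be its last point in $(r,j]$. One of the two sets contains the other, so every earlier point $a'\in(r,a)$ of the union has $a-a'\ge g/B$. Its fraction $\phi_{a'}$ has therefore reached $1-o(1)$. Since $A_X$ jumps by the length of the following gap, we obtain, with $\phi=\phi_a(t)$,
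\[
I(t)=-\tau\big[(1-\phi)D_i(a-1)+\phi D_i(a)-D_i(r)\big]+O(\delta g).
\]
By (S1) this is at most $\frac12\mu\tau(j-r)+O(\delta g)$. Since $j-r\ge g/B$ in this case, (\ref{eq:I}) follows.

Put $b=r+g$. At the end of the gap the same computation gives $I(t_{b-1})=-\tau[D_i(b)-D_i(r)]+O(\delta g)$. By (\ref{eq:stair}) and (\ref{eq:wait}), $\int_{t_r}^{t_{b-1}}v_i=q_{i,b}\Gamma_b+O(\delta^2g)$. Both $y_i(t_r)$ and the reset value of $y_i$ in round $b$ are $O(\delta^2g)$. Integrating (\ref{eq:ctrl}) and using (\ref{eq:LG}), we find
\[
J^y_{i,b}=\mu\tau d_i(b)-\mu q_{i,b}\Gamma_b+O(\delta g)=\mu\tau d_i(b)\Big(1-\frac{\xi_{i,b}}{\bar\xi_b}+O(\delta)\Big).
\]
So the new value of $\xi_{i,b}$ in (\ref{eq:update}) is $1+O(\delta)$, and the projection leaves it unchanged. Equating it with $\xi_{i,b}$ gives (\ref{eq:Jy}).
\end{proof}

Only one unknown per round, $\kappa_r$, is left. The next lemma will control it.

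\begin{lemma}\label{lem:energy}
We have $h_r=h$ for every $r$.
\end{lemma}
\begin{proof}
\emph{Step 1: a formula for $h_r$.} For each $i$ let $[a,b)$ be the gap of $X_i$ containing $r$, and put $g=b-a$. Then
\begin{equation}\label{eq:yz}
\begin{aligned}
y_i(t_r)&=\log p_{i,a}-\mu(\theta_r-\theta_a)+\mu\int_{t_a}^{t_r}v_i+\int_{t_a}^{t_r}(\hat u_{i-1}-\hat u_{i+1}),\\
z_i(t_r)&=\log q_{i,b}-(\theta_{b-1}-\theta_r)+\int_{t_r}^{t_{b-1}}\hat u_i.
\end{aligned}
\end{equation}
Every term is $O(g)$. By (S4), the non-ordinary species contribute $o(1)$ to the average of each term.

If $j$ is ordinary, then $X_{j-1}=X_{j+1}$, so the integrals of $\hat u_j$ in $y_{j-1}$ and $y_{j+1}$ cancel. Thus the neighbor terms have average $o(1)$.

By (\ref{eq:fade}) and (\ref{eq:wait}), and because $v_i$ and $\hat u_i$ are negligible in the fading and waiting rounds respectively,
\begin{align*}
\int_{t_a}^{t_r}v_i&=(1+o(1))\,v_i(t_r)\int_{-\infty}^{t_r}e^{\theta-\theta_r}+o(1),\\
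\int_{t_r}^{t_{b-1}}\hat u_i&=(1+o(1))\,\hat u_i(t_r)\int_{t_r}^\infty e^{-\mu(\theta-\theta_r)}+o(1).
\end{align*}
By (\ref{eq:stair}), (\ref{eq:umass}) and (\ref{eq:vmass}), their averages add up to $\Gamma_{r+1}+\Lambda_r-\lambda_r+O(\delta^2)$. Also $\Gamma_{r+1}-\lambda_r=e^{-\tau_r}\Gamma_r$.

The integers $r$ and $r+l$ lie in the same gap for exactly $(g-|l|)_+$ of the residue classes modulo $g$. Hence
\[
\frac1n\sum_{i\text{ ordinary}}(\theta_{b-1}-\theta_{a-1})=\sum_lK_l\,\tau_{r+l},\qquad K_l:=\beta\sum_g(g-|l|)_+.
\]
Combining these facts gives
\begin{equation}\label{eq:h}
\frac{h_r-h}\mu=\sum_lK_l(\tau_{r+l}-\tau)-W_r-\Lambda_r-e^{-\tau_r}\Gamma_r+O(\delta^2),
\end{equation}
where
\[
W_r=\frac1n\sum_{i\text{ ordinary}}\Big(\tau_a+\frac1\mu\log\frac{p_{i,a}}g+\log\frac{q_{i,b}}g\Big).
\]
Each summand of $W_r$ is $O(1)$, and only those with $i\in S_{r+1}$ change when $r$ increases by one. So $W_r=O(1)$ and $W_{r+1}-W_r=O(1/k)$. The same two bounds hold for $\alpha_r$.

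By (\ref{eq:zeta2}) and Lemma~\ref{lem:z}, $\Lambda_r=\alpha_r/(1-e^{-\mu\tau_r})+O(\delta^2)$. By (\ref{eq:LG}), $(1-e^{-\tau})\Gamma_r=\tau+\eta_r$ with $|\eta_r|\le3\delta$. Expanding in $\tau_r-\tau$ gives
\[
\Lambda_r+e^{-\tau_r}\Gamma_r=\frac{\alpha_r}{1-e^{-\mu\tau}}+\frac{\tau+\eta_r}{e^\tau-1}-\gamma\delta s_r+O(\delta^2),\qquad
\gamma:=\frac{\mu\tau e^{-\mu\tau}}{(1-e^{-\mu\tau})^2}+\frac\tau{e^\tau-1}.
\]
The contribution of $\eta_r$ is at most $3\gamma\delta/\tau$ in absolute value, and $\tau\ge10^4$. Put $\tilde s_r=(\tau_r-\tau)/\delta=s_r+o(1)$ and $\Phi_r=\sum_lK_l\tilde s_{r+l}$. Then (\ref{eq:h}) becomes
\[
\frac{h_r-h}{\mu\gamma\delta}=s_r+\Psi_r+e_r,\qquad \Psi_r=\frac{\Phi_r}\gamma+L_r,
\]
with periodic sequences satisfying $|e_r|\le0.001$, $L_r=O(1/\delta)$ and $L_{r+1}-L_r=O(1/(\delta k))$.

By the update rule, $h_r>h$ implies $s_r=-1$, and $h_r<h$ implies $s_r=1$. Therefore
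\begin{equation}\label{eq:proj}
s_r\text{ is the projection of }-\Psi_r-e_r\text{ onto }[-1,1],
\end{equation}
and it suffices to prove that $|\Psi_r|<1/2$ for all $r$.

\emph{Step 2: a maximum principle.} Suppose that $\Psi$ attains its maximum at $r$ and that $\Psi_r\ge1/2$. The case of a minimum at most $-1/2$ follows by changing all signs. Put
\[
f_j=\tilde s_j+\min(1,\Psi_r)+0.002 .
\]
By (\ref{eq:proj}), $0\le f_j\le2.01$ for all $j$. From the definition of $K$,
\begin{equation}\label{eq:second}
\Phi_{j+1}+\Phi_{j-1}-2\Phi_j=\beta\sum_g(f_{j+g}+f_{j-g}-2f_j)=O(1/k).
\end{equation}

Let $\ell=\lfloor k^{1/4}\rfloor$ and $|j-r|\le\ell$. By (\ref{eq:second}) and the bound on the increments of $L$, we have $\Psi_j+\Psi_{2r-j}-2\Psi_r=o(1)$. Maximality then gives $\Psi_j\ge\Psi_r-o(1)$. Hence $f_j\le0.004$ and $\Phi_j\ge-O(1/\delta)$.

We have $0\le K_l\le1$, $K_l=0$ for $|l|\ge k$, and $\sum_lK_l=\beta\sum_gg^2\ge(\frac23-o(1))k$. It follows that
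\[
\sum_{|l|<k}f_{j+l}\ \ge\ \sum_lK_lf_{j+l}\ \ge\ \Phi_j+\frac12\sum_lK_l\ \ge\ 0.3k .
\]
The terms with $|l|<k/20$ add up to at most $0.201k$, and $\sum_g2f_j\le0.008k$. So the second difference (\ref{eq:second}) is at least $0.09\beta k\ge0.1/k$ whenever $|j-r|\le\ell$. Summing twice,
\[
\Psi_{r+\ell}+\Psi_{r-\ell}-2\Psi_r\ge\frac{0.1\,\ell^2}{\gamma k}-O\Big(\frac\ell{\delta k}\Big)>0
\]
for large $k$. This contradicts maximality.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Between resets, (\ref{eq:ctrl}) and (\ref{eq:vmass}) give $-\av{y+\mu z}'=\mu(\av{\hat u}-1)$. By (\ref{eq:Jy}), the resets of round $r$ change $-\av{y+\mu z}$ by $-\mu\tau\kappa_r$. So Lemma~\ref{lem:energy} implies
\begin{equation}\label{eq:kappa}
\tau\kappa_r=\int_{t_{r-1}}^{t_r}(\av{\hat u}-1).
\end{equation}
By (\ref{eq:umass}), $\kappa_r=o(1)$. Hence $J^y_{i,r}=o(1)\,g_i(r)$.

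We next show that $\hat u=u$. Only the waiting rounds $j$ of a gap $[r,r+g)$ need to be checked. Suppose first that $j<r+g-\lceil\sqrt g\rceil$. Then $\int_{t_r}^tv_i=o(1)$ throughout round $j$, by (\ref{eq:wait}). Using (\ref{eq:I}),
\[
y_i(t)\le\log p_{i,r}-\mu(\theta_{j-1}-\theta_r)+\tfrac23\mu\tau(j-r)+o(1)\le O(\log g)-\tfrac14\mu\tau\sqrt g .
\]
For the last $\lceil\sqrt g\rceil$ rounds we integrate backward. Just before the next reset,
\[
y_i=-\mu q_{i,r+g}T_{i,r+g}-J^y_{i,r+g}\le-\Omega(\delta^2g).
\]
By (\ref{eq:quiet}), $y_i'\ge-\mu m-O(g^{-9})$ in these rounds, so $y_i\le-\Omega(\delta^2g)+O(\sqrt g)$ throughout them. In both cases $u_i\le g^{-9}$. Thus no cap is ever exceeded, and (\ref{eq:log}) holds between resets.

Let $\kappa=\max_r|\kappa_r|$. At a reset, the old and new values of $u_i$ are both $O(g^{-9})$, and their logarithms differ by $O(g\kappa)$. So $\av u$ jumps by at most $o(1)\kappa$. Between resets $\av u'=\mu m(1-\av u)$, so $|\av u-1|$ is nonincreasing and shrinks by the factor $e^{-\mu\tau_r}\le\frac12$ over round $r$. By periodicity, $|\av u-1|\le o(1)\kappa$ at all times. Now (\ref{eq:kappa}) gives $\kappa\le o(1)\kappa$, and so $\kappa=0$.

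Hence all jumps vanish and $\av u\equiv\av v\equiv1$. The controlled trajectory is therefore a periodic orbit of (\ref{eq:dyn}). In the original time its period is at most $(\tau+1)Rn\le(\tau+1)n^2$.

By (\ref{eq:yz}) and (S3), all $y_i(t_0)$ and $z_i(t_0)$ are $O(k)$. So the state at $t_0$ is $e^{O(k)}$-balanced. By (S3), some species $i$ has a gap $[r,r+g)$ with $g\ge n/(Bk)$. At the start of round $r$ it has $y_i=-\mu q_{i,r}T_{i,r}\le-\Omega(\delta^2n/k)$. At the end of that round it has $x_i=p_{i,r}/n=\Omega(1/k)$. Since $\tau$, $\delta$ and $k$ depend only on $\mu$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here we use the original time, and constants depend on $\mu$ and $C$. By Theorem~\ref{thm:mai},
\[
\sum_j(u_j-1-y_j)+\mu\sum_j(v_j-1-z_j)=nH\le n(1+\mu)\log C,
\]
and every summand is nonnegative. So $\log(1/x_i)=O(n)$, and the numbers $Z_j=(-z_j)_+$ have sum $O(n)$. The inequality of arithmetic and geometric means gives
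\[
-nH\le\sum_jy_j\le\log n+(n-1)\log\frac{n(1-x_i)}{n-1},
\]
so $1-x_i=\Omega(1)$.

It remains to treat $t\le n^2$. Let $\theta(t)=\int_0^t\xx^\top\ww$. Since $\av z'=\theta'-1/n$ and $\av z\le0$, we have $\theta(t)\le t/n+\log C$. Also
\[
(\log x_i+z_{i-1}-z_{i+1})'=\mu(w_i-\theta')\ge-\mu\theta' .
\]
So at time $t$,
\begin{equation}\label{eq:slope}
\log x_i+z_{i-1}-z_{i+1}\ge-Q,\qquad Q:=\log n+3\log C+\mu\theta(t)=O(\log n+t/n).
\end{equation}
As $\log x_i\le0$, this implies $Z_{i+1}\ge Z_{i-1}-Q$ for all $i$. If $Z=\max_jZ_j$, then at least $\min\{n/2,\,Z/(2Q)\}$ indices $j$ have $Z_j\ge Z/2$. Since the $Z_j$ have sum $O(n)$, we get $Z=O(\sqrt{nQ})$. Finally $z_{i-1}\le\log n$, so (\ref{eq:slope}) gives
\[
\log(1/x_i)\le Q+\log n+Z=O\big(\sqrt{t+n\log n}\big).\qedhere
\]
\end{proof}

\section{Discussion}
Suppose a species is regarded as lost once its frequency in (\ref{eq:dyn}) falls below $1/N$, where $N$ is the population size. For fixed $\mu>0$ and sufficiently large fixed $C$, our theorems show that the smallest $N$ that protects all species from every $C$-balanced start is $e^{\Theta(n)}$. Comparison with Lemma~\ref{lem:static} reveals a discontinuity at $\mu=0$. The largest frequency reachable from such a start has order $1/n$ without feedback and order $1$ with it. This comparison concerns dominance only; we make no claim about how rare a species can become when $\mu=0$.

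Our constants are very large, and two natural strengthenings remain open. Can the initial state be $(1+\epsilon)$-balanced for every $\epsilon>0$? Can the dominant species reach frequency $1-\epsilon$ if $C$ is allowed to depend on $\epsilon$?

Theorem~\ref{thm:main} is also a worst-case statement. The collapse occurs on an open set of initial states, but we give no lower bound on the volume of that set. It would be interesting to know whether a typical balanced state eventually suffers the same collapse.

\begin{thebibliography}{99}
\bibitem{boone} V. Boone and G. Piliouras. From Darwin to Poincar\'e and von Neumann: Recurrence and cycles in evolutionary and algorithmic game theory. In \emph{WINE}, 2019. arXiv:1910.01334.
\bibitem{fiez} T. Fiez, R. Sim, S. Skoulakis, G. Piliouras and L. Ratliff. Online learning in periodic zero-sum games. In \emph{NeurIPS}, 2021. arXiv:2111.03377.
\bibitem{gt} V. Gelfreich and D. Turaev. Unbounded energy growth in Hamiltonian systems with a slowly varying parameter. \emph{Comm. Math. Phys.} 283, 2008.
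\bibitem{gg} F. Giuliani and M. Guardia. Arnold diffusion in Hamiltonian systems on infinite lattices. arXiv:2204.10602, 2022.
\bibitem{kvm} M. Kac and P. van Moerbeke. On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices. \emph{Adv. Math.} 16, 1975.
\bibitem{kls} V. Kaloshin, M. Levi and M. Saprykina. Arnold diffusion in a pendulum lattice. \emph{Comm. Pure Appl. Math.} 67, 2014. arXiv:1104.0580.
\bibitem{mai} T. Mai, I. Panageas, W. Ratcliff, V. V. Vazirani and P. Yunker. Rock-paper-scissors, differential games and biological diversity. arXiv:1710.11249, 2017. Conference version, with M. Mihail: Cycles in zero-sum differential games and biological diversity, \emph{EC}, 2018.
\bibitem{moser} J. Moser. Three integrable Hamiltonian systems connected with isospectral deformations. \emph{Adv. Math.} 16, 1975.
\bibitem{skoulakis} S. Skoulakis, T. Fiez, R. Sim, G. Piliouras and L. Ratliff. Evolutionary game theory squared: Evolving agents in endogenously evolving zero-sum games. In \emph{AAAI}, 2021. arXiv:2012.08382.
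\bibitem{weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown and W. C. Ratcliff. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. \emph{PNAS} 113, 2016.
\bibitem{zg} P. Zgliczy\'nski and M. Gidea. Covering relations for multidimensional dynamical systems. \emph{J. Differential Equations} 202, 2004.
\end{thebibliography}

\end{document}
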